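# A Trace Proof of $H^2$ Optimal Coordination of Homogeneous Agents Subject to Feedback-Invariant Communication Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—A theorem of Madjidian, Mirkin, and Rantzer reduces the $H^2$ coordination of identical stable agents to a single-agent problem and gives a diagonal-plus-rank-one optimal controller. It is stated for an arbitrary subspace of permitted communication operators. We show by an explicit example that in this generality it is false for three or more agents. We prove it under the original assumptions together with invariance of the constraint under feedback. This condition holds for delayed, sampled, and filtered communication, and thus for every constraint class solved in the original paper. The proof averages the diagonal blocks of the Youla parameter and completes one square. For two agents the added condition is not needed.

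## I. INTRODUCTION

When many identical agents share a constraint on their average input, one would like to design a controller for one agent and use it for the whole group. Madjidian and Mirkin [2] showed that this is possible in an LQR problem with unrestricted communication. Related low-rank solutions of unconstrained LQR problems were derived by Zeng and Allgöwer [3].

The work closest to ours is that of Madjidian, Mirkin, and Rantzer [1], where the off-diagonal blocks of the controller must lie in a subspace $\mathcal K_c$. Their main result, Theorem 3.1, asserts that each agent should apply the best single-agent controller in $\mathcal K_c$ to its deviation from a weighted average of the states. Their proof first extends the constraint to the diagonal blocks. It then rotates all signals, checks that the plant, the constraint, and the norm survive the rotation, splits the rotated problem into single-agent problems, and rotates back. The splitting is asserted on the grounds that the rotated plant is block diagonal. A controller can still couple the blocks, however, and it turns out that doing so can lower the cost.

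In this paper we replace both the rotation and the splitting by one identity. From a controller for the group we form a controller for one agent, by taking a normalized block trace of the Youla parameter. The cost of the group is then a constant, plus a multiple of the cost of that one agent, plus a square. This gives the lower bound and its attainment at once.

To finish, the single-agent controller must lie in $\mathcal K_c$. For three or more agents we ensure this by assuming that the constraint is invariant under feedback. *Our theorem therefore has one more hypothesis than the statement in* [1], *and that statement is false without some such addition.* Section II recalls the problem and Section III contains the proof. Section IV verifies the hypothesis for all the communication models solved in [1]. The counterexamples, on which the proof does not depend, are in Section V, and Section VI concludes.

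The tools are classical. We use the Youla parametrization for a stable plant [4, Ch. 12] and the notion of invariance under feedback from Rotkowitz and Lall [5], see also [6]. Averaging over symmetries is a standard device in convex optimization and control [7], [8], and our trace is a closed form of such an average. The Youla parameter is also used for deviation-from-average costs in [9] and the work cited there. Two short observations come from [1]. They are credited and proved where they occur.

*Notation:* We write $M'$ for the transpose, $\|M\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $\otimes$ for the Kronecker product. Systems are real, linear, causal, and either time invariant or periodic with a common period. The $H^2$ norm $\|\cdot\|_2$ is an $L^2$ norm of the impulse response, so its inner product is additive over blocks: $\langle E,F\rangle=\sum_{i,j}\langle E_{ij},F_{ij}\rangle$. The *cost* of a controller is the squared $H^2$ norm of the closed loop.

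## II. PROBLEM FORMULATION

The setting is that of [1]. There are $\nu\ge2$ agents

$$\dot x_i=Ax_i+B_ww_i+B_uu_i,\qquad z_i=C_zx_i+D_{zu}u_i, \tag{1}$$

with measured states $x_i$, disturbances $w_i$, controls $u_i$, and regulated outputs $z_i$. Signals without an index are stacked over the agents. Given weights $\mu\in\mathbb R^\nu$, put $\bar x:=\sum_i\mu_ix_i$ and $\bar u:=\sum_i\mu_iu_i$. A controller $u=Kx$, with blocks $K_{ij}$ from $x_j$ to $u_i$, produces closed-loop maps $T_{zw}$ and $T_{\bar uw}$. For a linear subspace $\mathcal K_c$ of single-agent controllers, the coordination problem is

$$\underset{\text{stabilizing }K}{\text{minimize}}\quad\|T_{zw}\|_2 \tag{2a}$$

$$\text{subject to}\quad T_{\bar uw}=0, \tag{2b}$$

$$K_{ij}\in\mathcal K_c\quad\text{for all }i\ne j. \tag{2c}$$

We call $K$ *admissible* if it is stabilizing and satisfies (2b) and (2c).

One agent, viewed as a map from $(w_i,u_i)$ to $(z_i,x_i)$, is the plant

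$$\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}=\left[\begin{array}{c|cc}A&B_w&B_u\\\hline C_z&0&D_{zu}\\I&0&0\end{array}\right].$$

Let $T(K_\alpha)$ be its closed-loop map from $w_i$ to $z_i$ under $u_i=K_\alpha x_i$. The local problem is

$$\underset{\text{stabilizing }K_\alpha\in\mathcal K_c}{\text{minimize}}\quad\|T(K_\alpha)\|_2. \tag{3}$$

As in [1], loops around the strictly causal system $G_{22}$ are taken to be well posed. For a controller $K$ of any number of agents, write $G:=I\otimes G_{22}$ and define the Youla parameter

$$Q=\Phi(K):=K(I-GK)^{-1}.$$

It is characterized by either of the equations

$$Q=K+KGQ,\qquad Q=K+QGK. \tag{4}$$

Comparing them shows that $\Phi$ is invertible, with

$$K=-\Phi(-Q). \tag{5}$$

The closed-loop maps are affine in this parameter:

$$T_{zw}=I\otimes G_{11}+\big[G_{12}Q_{ij}G_{21}\big]_{i,j},\qquad T(K_\alpha)=G_{11}+G_{12}\Phi(K_\alpha)G_{21}. \tag{6}$$

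If $A$ is Hurwitz, then $K$ is stabilizing iff $Q$ is stable, because the four maps of the feedback loop are $Q$, $I+QG$, $I+GQ$, and $G+GQG$. For sampled-data controllers this statement is applied, as usual, to the discretized loop [10].

## III. ABSTRACT SOLUTION

The assumptions of [1] are

$\mathcal A_1$: $A$ is Hurwitz,

$\mathcal A_2$: $B_w$ is invertible,

$\mathcal A_3$: $\mu'\mu=1$ and $\mu_i\neq0$ for all $i$,

$\mathcal A_4$: problem (3) has a unique minimizer $K_{\alpha,\mathrm{opt}}$.

Put $\gamma_\alpha:=\|T(K_{\alpha,\mathrm{opt}})\|_2$ and $\gamma_0:=\|G_{11}\|_2$. The invariance condition is

$\mathcal A_{\mathrm{inv}}$: if all $\nu^2$ blocks of $K$ lie in $\mathcal K_c$, then so do all blocks of $\Phi(K)$.

In words, the constraint cannot be evaded by routing signals through the agents. Taking $K=I\otimes K_\alpha$ shows that $\mathcal A_{\mathrm{inv}}$ implies $\Phi(\mathcal K_c)\subseteq\mathcal K_c$.

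*Theorem 3.1:* Assume $\mathcal A_{1\text{–}4}$. For every subspace $\mathcal K_c$, the control law

$$u_i=K_{\alpha,\mathrm{opt}}(x_i-\mu_i\bar x) \tag{7}$$

is admissible and has the cost

$$\|T_{zw}\|_2^2=\gamma_0^2+(\nu-1)\gamma_\alpha^2. \tag{8}$$

If $\mathcal A_{\mathrm{inv}}$ holds, or if $\nu=2$, then (7) is optimal for (2). ▽

The proof is in §III-A, except for the supplementary case $\nu=2$, which is in §III-B.

### A. Proof of Theorem 3.1

Let $P:=I-\mu\mu'$. This is an orthogonal projection, so $\sum_{i,j}P_{ij}^2=\operatorname{tr}P=\nu-1$. Given $K$ with $Q=\Phi(K)$, define a single-agent controller $K_{\mathrm{av}}$ by

$$\Phi(K_{\mathrm{av}})=Q_{\mathrm{av}}:=\frac1{\nu-1}\sum_{i=1}^\nu Q_{ii}.$$

If $K$ is stabilizing, then $Q_{\mathrm{av}}$ is stable, so $K_{\mathrm{av}}$ is stabilizing too.

*Lemma 3.2:* Assume $\mathcal A_{1,3}$. If $K$ is stabilizing and $(\mu'\otimes I)K=0$, then

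$$\|T_{zw}\|_2^2\ge\gamma_0^2+(\nu-1)\|T(K_{\mathrm{av}})\|_2^2,$$

with equality if $Q=P\otimes Q_{\mathrm{av}}$.

*Proof:* We may assume that the cost is finite. By (6), $T_{zw}=I\otimes G_{11}+E$ and $T(K_{\mathrm{av}})=G_{11}+E_{\mathrm{av}}$, where

$$E_{ij}:=G_{12}Q_{ij}G_{21},\qquad E_{\mathrm{av}}:=\frac1{\nu-1}\sum_iE_{ii}.$$

Since $K$ is a left factor of $Q$, we have $\sum_i\mu_iE_{ij}=0$ for each $j$. Hence $\sum_{i,j}P_{ij}E_{ij}=(\nu-1)E_{\mathrm{av}}$, which gives

$$\|E-P\otimes E_{\mathrm{av}}\|_2^2=\|E\|_2^2-(\nu-1)\|E_{\mathrm{av}}\|_2^2.$$

Therefore

$$\begin{aligned}\|T_{zw}\|_2^2&=\nu\gamma_0^2+2(\nu-1)\langle G_{11},E_{\mathrm{av}}\rangle+\|E\|_2^2\\&=\gamma_0^2+(\nu-1)\|G_{11}+E_{\mathrm{av}}\|_2^2+\|E-P\otimes E_{\mathrm{av}}\|_2^2.\end{aligned} \tag{9}$$

The last term is nonnegative, and it vanishes if $Q=P\otimes Q_{\mathrm{av}}$. ■

*Attainment.* The law (7) is $K=P\otimes K_{\alpha,\mathrm{opt}}$. Its blocks lie in $\mathcal K_c$, and $\mu'P=0$ gives (2b). From $P^2=P$ and (4) we get $Q=P\otimes\Phi(K_{\alpha,\mathrm{opt}})$, as noted in [1, §III-B]. Thus $K$ is stabilizing, $K_{\mathrm{av}}=K_{\alpha,\mathrm{opt}}$, and the equality case of Lemma 3.2 is (8).

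*Optimality.* Let $K$ be admissible. By $\mathcal A_2$, every absolutely continuous trajectory $x$ starting from rest occurs in closed loop: set $u=Kx$ and solve (1) for $w$. So (2b) forces $(\mu'\otimes I)K=0$, and then

$$K_{jj}=-\sum_{i\neq j}\frac{\mu_i}{\mu_j}K_{ij}\in\mathcal K_c. \tag{10}$$

(This is the argument of [1, Lemma 3.2].) All blocks of $K$ thus lie in $\mathcal K_c$. By $\mathcal A_{\mathrm{inv}}$, so do those of $Q$, and hence so do $Q_{\mathrm{av}}$ and $K_{\mathrm{av}}=-\Phi(-Q_{\mathrm{av}})$. Consequently $\|T(K_{\mathrm{av}})\|_2\ge\gamma_\alpha$, and by Lemma 3.2 the cost of $K$ is at least (8). ■

### B. Subspaces that are not invariant

Assumption $\mathcal A_{\mathrm{inv}}$ was used only to obtain $K_{\mathrm{av}}\in\mathcal K_c$. For $\nu=2$ this holds for every subspace. Indeed, an admissible $K$ then equals $(v\otimes I)R$, where $v$ is a unit vector orthogonal to $\mu$ and $R$ is a block row. By (10),

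$$K_\alpha:=R(v\otimes I)=K_{11}+K_{22}\in\mathcal K_c.$$

The first equation in (4) is solved by $Q=(v\otimes I)(I-K_\alpha G_{22})^{-1}R$. Hence

$$Q_{11}+Q_{22}=(I-K_\alpha G_{22})^{-1}K_\alpha=\Phi(K_\alpha),$$

so $K_{\mathrm{av}}=K_\alpha$. This proves the remaining case of Theorem 3.1. ■

*Remark 3.1:* For any $\nu$ and $\mathcal K_c$, let $\hat{\mathcal K}\supseteq\mathcal K_c$ be a subspace satisfying $\mathcal A_{\mathrm{inv}}$, and let $\hat\gamma$ be the infimum in (3) over $\hat{\mathcal K}$. The proof above gives $K_{\mathrm{av}}\in\hat{\mathcal K}$, so under $\mathcal A_{1\text{–}4}$

$$\gamma_0^2+(\nu-1)\hat\gamma^2\le\inf_{K\text{ admissible}}\|T_{zw}\|_2^2\le\gamma_0^2+(\nu-1)\gamma_\alpha^2.$$

In particular, (7) is optimal whenever $K_{\alpha,\mathrm{opt}}$ remains optimal for one agent in some invariant subspace containing $\mathcal K_c$. ▽

## IV. PARTICULAR COMMUNICATION CHANNELS

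Suppose that every message passes through a fixed causal transmitter $\mathcal S$ and a fixed causal receiver $\mathcal H$, with free processing in between:

$$\mathcal K_c=\{\mathcal HR\,\mathcal S:\ R\text{ causal}\}. \tag{11}$$

The input and the output of $R$ may each be analog or discrete, as dictated by $\mathcal S$ and $\mathcal H$.

*Proposition 4.1:* Every subspace (11) satisfies $\mathcal A_{\mathrm{inv}}$, for all agents (1) and all $\nu$.

*Proof:* Substituting the second equation of (4) into the first gives $Q=K+KLK$, where $L:=G+GQG$ is causal. If $K_{ij}=\mathcal HR_{ij}\mathcal S$, then

$$Q_{ij}=\mathcal H\Big(R_{ij}+\sum_{k,l}R_{ik}\,\mathcal SL_{kl}\mathcal H\,R_{lj}\Big)\mathcal S\in\mathcal K_c.\qquad■$$

### A. Delayed and filtered communication

The choice $\mathcal S=e^{-sh}I$, $\mathcal H=I$ is the delay constraint of [1, §IV-A]. A bandwidth limitation modeled by a fixed causal filter $\mathcal S$ also has the form (11).

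### B. Sampled communication

The ideal sampler $\mathcal S$ and the zero-order hold $\mathcal H$ give the constraint of [1, §IV-B]. The two variants in [1, Remark 4.2] are covered as well. To make the hold part of the design, take $\mathcal H=I$ and let $R$ map sequences to analog signals. To combine sampling with a delay, include the delay in $\mathcal S$ or $\mathcal H$.

In all the cases of this section, (7) is therefore optimal under $\mathcal A_{1\text{–}4}$ alone.

## V. COUNTEREXAMPLE

We now show that $\mathcal A_{\mathrm{inv}}$ cannot simply be deleted. Let $\nu\ge3$ and let $\mu$ satisfy $\mathcal A_3$. Choose orthonormal vectors $a,b$ orthogonal to $\mu$, and put

$$\Omega:=ab'-ba',\qquad\Pi:=aa'+bb'=-\Omega^2.$$

*Proposition 5.1:* For every such $\nu$ and $\mu$, there are agents and a subspace $\mathcal K_c$ satisfying $\mathcal A_{1\text{–}4}$ for which (8) equals $34\nu$, while some admissible controller has the cost $34\nu-2$.

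*Proof:* Take $A=-I_3$, $B_w=B_u=I_3$, and

$$z_i=\begin{bmatrix}Cx_i\\u_i\end{bmatrix},\qquad C=\begin{bmatrix}2&0&8\end{bmatrix},\qquad N=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix}.$$

Let $\mathcal K_c=\{kN:k\in\mathbb R\}$, a subspace of static gains. Apply $K=M\otimes N$ to $r$ agents, with $M\in\mathbb R^{r\times r}$. Since $K^3=0$, the matrix $-I+K$ is Hurwitz, and the impulse response of the state is $e^{-t}(I+tK+t^2K^2/2)$. The impulse responses of the two parts of $z$ are

$$e^{-t}\big(2I\otimes e_1'+2tM\otimes e_2'+(8I+t^2M^2)\otimes e_3'\big)\quad\text{and}\quad e^{-t}\big(M\otimes N+tM^2\otimes N^2\big).$$

In each expression the Kronecker terms are mutually orthogonal. The integral $\int_0^\infty t^pe^{-2t}dt$ equals $\frac12,\frac14,\frac34$ for $p=0,2,4$. The two parts thus contribute

$$34r+\|M\|_F^2+4\operatorname{tr}(M^2)+\tfrac34\|M^2\|_F^2\quad\text{and}\quad\|M\|_F^2+\tfrac14\|M^2\|_F^2,$$

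and the cost is

$$J(M)=34r+2\|M\|_F^2+4\operatorname{tr}(M^2)+\|M^2\|_F^2.$$

For one agent, $J(k)=34+6k^2+k^4$. So $\mathcal A_4$ holds with $K_{\alpha,\mathrm{opt}}=0$ and $\gamma_\alpha^2=\gamma_0^2=34$, and (8) equals $34\nu$. For $\nu$ agents, $K=\Omega\otimes N$ is admissible because $\mu'\Omega=0$, and

$$J(\Omega)=34\nu+4-8+2=34\nu-2.\qquad■$$

For three equally weighted agents, this controller is $u_i=N(x_{i+1}-x_{i-1})/\sqrt3$, with indices modulo 3. Its cost is $100$, whereas [1, Theorem 3.1] gives $102$ as the minimum. In an orthonormal basis beginning with $\mu,a,b$, it acts only by coupling the second and third copies of the plant. The splitting step in [1, §III-A] leaves out such controllers.

*Remark 5.1:* Quadratic invariance [5] of the local problem, meaning $K_\alpha G_{22}K_\alpha\in\mathcal K_c$ for all $K_\alpha\in\mathcal K_c$, cannot replace $\mathcal A_{\mathrm{inv}}$. Identify $\mathbb R^8$ with the exterior algebra on $\theta_1,\theta_2,\theta_3$ through its monomial basis. Let $N_k$ be left multiplication by $\theta_k$, and let $f_0,f_3$ be the basis vectors $1$ and $\theta_1\theta_2\theta_3$. Use the agents above in dimension 8, with $C=cf_0'+f_3'$ and $\mathcal K_c=\operatorname{span}\{N_1,N_2,N_3\}$.

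Every $K_\alpha\in\mathcal K_c$ has square zero, so $K_\alpha G_{22}K_\alpha=0$. Its cost is $\frac12(c^2+1)+\frac14\|f_3'K_\alpha\|_F^2+\frac12\|K_\alpha\|_F^2$. Thus $K_{\alpha,\mathrm{opt}}=0$ is the unique minimizer, and (8) equals $\nu(c^2+1)/2$.

The matrices $M_1=aa'-bb'$, $M_2=ab'+ba'$, and $M_3=\Omega$ anticommute and have product $-\Pi$. Hence $K=\sum_kM_k\otimes N_k$ satisfies $K^3=-6\Pi\otimes N_1N_2N_3$ and $K^4=0$, and it is admissible. Since $f_0'N_k=0$, its cost is

$$\frac{\nu c^2}2+2c\int_0^\infty e^{-2t}\operatorname{tr}\big((I\otimes f_3')e^{Kt}(I\otimes f_0)\big)dt+\beta=\frac{\nu c^2}2-\frac{3c}2+\beta,$$

where the trace equals $-2t^3$ and $\beta$ does not depend on $c$. For large $c$ this is less than (8). ▽

*Remark 5.2:* The failure also occurs for scalar agents, so it persists if $\mathcal K_c$ is required to constrain all entries of a block alike. Take $A=-\epsilon<0$, $B_w=B_u=1$, $z_i=[\,x_i\ \ u_i\,]'$, and

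$$\mathcal K_c=\{k\phi:k\in\mathbb R\},\qquad\phi(s)=\frac{3s^2+6s-1}{s^2-30s-75}.$$

For $k\ne0$ the local characteristic polynomial is

$$\chi_k(s)=(s+\epsilon)(s^2-30s-75)-k(3s^2+6s-1).$$

For real $k$, its coefficients $\epsilon-30-3k$ and $k-75\epsilon$ cannot both be positive. So only $k=0$ is stabilizing, $\mathcal A_4$ holds, and (8) equals $\nu/(2\epsilon)$.

The matrix $M=-11\Pi+2\Omega$ is normal, with nonzero eigenvalues $k=-11\mp2\mathrm j$. At $\epsilon=0$ these give $\chi_k=(s+1\pm2\mathrm j)^3$. Diagonalizing $M$ unitarily shows that, for small $\epsilon$, the controller $M\otimes\phi$ is admissible and has the smaller cost $(\nu-2)/(2\epsilon)+O(1)$. ▽

## VI. CONCLUDING REMARKS

Under $\mathcal A_{1\text{–}4}$, the optimality of the diagonal-plus-rank-one law follows from the single identity (9) as soon as the averaged controller obeys the communication constraint. This is so for two agents and for every feedback-invariant constraint, including all the delay and sampling models of [1]. For general subspaces and three or more agents, the law keeps the cost (8) but need not be optimal. We do not claim that invariance is necessary for a particular plant and cost, see Remark 3.1. It would be useful to know which other subspaces admit the single-agent reduction.
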